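\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumerate,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Hc}{\mathfrak{H}}
\newcommand{\FK}{\mathcal{F}_K}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Liid}{\Lambda_{\mathrm{iid}}}
\DeclareMathOperator{\clip}{clip}

\title{Matching Bounds on the Label Complexity\\ in Lipschitz Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many labels an active learner needs
to compete with the best 1-Lipschitz hypothesis under the $\ell_1$-loss. The result
holds for every marginal distribution on every separable metric space and at every
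noise level. It assumes no regularity of the labels, and all constants are universal.
The answer is given by a measure of representativeness: the number of strata needed
for every subpopulation of a stratum to be close to that stratum in the Kantorovich
metric. Empirical risk minimization attains it with a query distribution that is
fixed before any label is seen, so informativeness saves only logarithmic factors.
On finite pools and in fixed dimension our measure is equivalent to the $k$-median
cost, whereas in high dimension that cost can overstate the number of labels
exponentially. The results cover neural networks with spectral-norm constraints.
\end{abstract}

\section{Introduction}

A bound on the generalization error suggests a learning algorithm, namely to make
the bound small. Whether this is good advice depends on whether the bound is tight.
In passive learning, matching lower bounds are what justifies empirical risk
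minimization (ERM).

In active learning (AL) the learner also decides which points are labeled, and two
criteria compete for this decision~\cite{Dasgupta}. \emph{Informativeness} uses the
labels seen so far to locate the remaining uncertainty. \emph{Representativeness}
uses only the geometry of the unlabeled data. Several authors have derived bounds
in which the second criterion appears as a distance between the marginal $P_X$ and
the query distribution $P_Q$~\cite{WangYe,Shui}. Menden, Saleh and Iske~\cite{MSI}
formulated such a bound for general integral probability metrics. They observed
that common norm constraints make the loss 1-Lipschitz in the input, which leads to
the Kantorovich metric. Related upper bounds motivate core-set and clustering-based
selection~\cite{Sener,Mathelin,Axiotis}.

These bounds need the labels to vary regularly with the input, and they come
without a converse. They therefore leave two questions open. Which measure of
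representativeness actually governs the number of labels? And how much is gained by
combining it with informativeness?

We answer both questions for the class of all 1-Lipschitz hypotheses, the largest
class that satisfies the Kantorovich condition of~\cite{MSI}. Let $\beta$ bound the
risk of the best hypothesis. \autoref{thm:main} shows that the number of labels
needed for excess risk $\eps$ is
\begin{equation}\label{eq:intro}
\sup_{\eps\le r\le 1}\ N(r)\Bigl(1+\frac{\min(r,\beta)^2}{\eps^2}\Bigr),
\end{equation}
up to logarithmic factors in this number and in $\eps$. Here $N(r)$ is the
stratification number of $P_X$, defined in \autoref{sec:prelim}. For $\beta\ge\eps$
one can replace $N$ by the metric entropy of the class, and then $\eps$ changes by a
constant factor only. The lower bounds hold against all adaptive algorithms, while
the upper bounds use i.i.d.\ queries. The main tool is a geometric dichotomy: a
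metric probability space either splits into few strata on which all Lipschitz
functions concentrate, or it carries many disjoint Lipschitz bumps.

To our knowledge, matching bounds were previously available only for regular
marginals or in the worst case over marginals. Castro, Willett and Nowak~\cite{CWN}
showed that adaptivity does not improve the rate for H\"older regression on the
cube. Lipschitz regression in doubling spaces is studied in~\cite{GKK}, and active
nearest-neighbor classification in metric spaces in~\cite{KSU}. For a general
marginal, the covering argument of Benedek and Itai~\cite{BI} leaves a gap of order
$\eps^{-2}$. Price and Zhou~\cite{PZ} gave an adaptive algorithm that is competitive
for every marginal, for binary hypotheses and an accuracy above the noise level.
For linear $\ell_1$-regression, label-independent sampling is known to be nearly
optimal in the worst case over designs~\cite{CD,PPP}.

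\textbf{Organization.} \autoref{sec:prelim} defines the stratification number.
We prove an ERM principle in \autoref{sec:erm}, the dichotomy in
\autoref{sec:strata}, and the main theorem in \autoref{sec:main}.
\autoref{sec:settings} treats the $k$-median cost and neural networks.

\section*{Notation}

Let $(\X,d)$ be a separable metric space with a Borel probability measure $P_X$.
Labels lie in $[0,1]$ and follow an arbitrary conditional distribution $P_{Y|X}$.
We write $\FK$ for the set of 1-Lipschitz functions on $\X$, and
$d_{\FK}(P,P'):=\sup_{f\in\FK}|\int f\,dP-\int f\,dP'|$ for the Kantorovich metric.
The hypothesis class, the true risk and the noise level are
\[
\Hc:=\{h\in\FK:0\le h\le1\},\qquad R(g):=\E|Y-g(X)|,\qquad R^*:=\inf_{h\in\Hc}R(h).
\]
A map $h:\X\to[0,1]$ belongs to $\Hc$ exactly when $|y-h(\cdot)|\in\FK$ for all
labels $y$. Replacing $d$ by $\min(d,1)$ does not change $\Hc$, so we assume $d\le1$.

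Integrals without a measure, and the norm $\|\cdot\|_1$, refer to $P_X$. For a Borel
set $A$ of positive mass, $P_A$ is the conditional distribution on $A$ and
$f_A:=\int f\,dP_A$. The point of $[-a,a]$ nearest to $t$ is $\clip(t;a)$. The letters
$C$ and $c$ denote positive universal constants that may change from line to line.

\section{Preliminaries}\label{sec:prelim}

An \emph{active learner} knows $(\X,d,P_X)$ and may be randomized. It chooses points
of $\X$ one at a time, depending on all earlier labels, and for each point $x$ it
receives a fresh draw from $P_{Y|X=x}$. It then returns a measurable function $\hat h$.

\begin{definition}[Label Complexity]
For $\eps>0$ and $\beta\in[0,1]$, let $\Lambda(\eps,\beta)$ be the least number of
labels with which some active learner achieves $R(\hat h)\le R^*+\eps$ with
probability at least $3/4$, for every $P_{Y|X}$ with $R^*\le\beta$. Let
$\Liid(\eps,\beta)\ge\Lambda(\eps,\beta)$ be the same number for learners that draw
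their queries i.i.d.\ from a fixed distribution $P_Q$ and return an element of $\Hc$.
\end{definition}

\begin{remark}
For arbitrary labels, $d_{\FK}(P_X,P_Q)$ does not control the risk. The proof
of~\cite[Theorem~2]{MSI} averages Lipschitz losses against $P_{Y|X=x}$. Since this
measure varies with $x$, the average need not be Lipschitz. For example, let
$\X=\{0,t\}\subset\mathbb{R}$ carry the labels $0$ and $1$, and take $P_X=\delta_t$,
$P_Q=\delta_0$ and the single hypothesis $h=0$. The true risk is $1$, while the stated
bound tends to $t$. We do not use that theorem.
\end{remark}

Arbitrary labels can single out any part of a region. We therefore ask that a region
represent all of its subpopulations.

\begin{definition}[Stratification Number]
The \emph{spread} of a Borel set $A$ is
\[
\omega(A):=\sup_{f\in\FK}\int_A|f-f_A|=2\sup_{B\subseteq A}P_X(B)\,d_{\FK}(P_B,P_A),
\]
and null sets have spread $0$. The \emph{stratification number} $N(r)$ is the least
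number of cells in a Borel partition of $\X$ whose spreads sum to at most $r$.
\end{definition}

The two expressions agree because $\int_A|f-f_A|=2\sup_{B\subseteq A}\int_B(f-f_A)$.
The spread is an $L_1$ version of Gromov's observable diameter~\cite{Gromov}.
Separability and the bound $\omega(A)\le P_X(A)\operatorname{diam}(A)$ show that
$N(r)$ is finite and that $N(1)=1$.

Let $H(r)$ be one plus the logarithm of the least size of an $r$-net
$\mathcal{N}\subseteq\Hc$ of $\Hc$ in the norm $\|\cdot\|_1$. For a non-increasing
function $\varphi$, such as $N$ or $H$, we set
\[
\Gamma_\varphi(\eps,\beta):=\sup_{\eps\le r\le1}\varphi(r)
\Bigl(1+\frac{\min(r,\beta)^2}{\eps^2}\Bigr),
\]
and $\Gamma_\varphi(\eps,\beta):=\Gamma_\varphi(1,\beta)$ if $\eps>1$. This quantity
is non-increasing in $\eps$.

\begin{lemma}\label{lem:entropy}
For $0<r\le1$ we have $H(r)\le2N(r/4)\log(5/r)$.
\end{lemma}
\begin{proof}
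Take a partition that attains $N(r/4)$. Replace $h$ by its cell means, rounded down
to multiples of $r/4$. This moves $h$ by at most $r/2$, and there are at most
$(5/r)^{N(r/4)}$ outcomes. One hypothesis for each outcome that occurs gives an
$r$-net.
\end{proof}

The spread controls only first moments. Since $\FK$ is closed under maxima, a
single envelope of logarithmically larger mass nearly dominates all deviations.
We will query in proportion to such envelopes.

\begin{lemma}[Envelopes]\label{lem:env}
For every set $A$ of positive mass and every integer $t\ge1$ there is a function
$a\ge0$ on $A$ such that
\[
\int_Aa\le t\,\omega(A),\qquad
\sup_{f\in\FK}\int_A\bigl(|f-f_A|-a\bigr)_+\le t\,2^{1-t}\omega(A).
\]
\end{lemma}
\begin{proof}
If $F,F'\in\FK$, then $\max(F,F')$ and $(F-F')/2$ belong to $\FK$. Hence
\[
\int_A\max(F,F')=\int_A\frac{F+F'}2+\int_A\frac{|F-F'|}2
\le\max\Bigl(\int_AF,\int_AF'\Bigr)+\omega(A).
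\]
By induction, the maximum of at most $2^t$ functions of the form $f-f_A$ has integral
at most $t\omega(A)$.

Start from $a=0$. As long as some $f$ violates the second inequality, replace $a$ by
$\max(a,|f-f_A|)$. Each step raises $\int_Aa$ by more than $t2^{1-t}\omega(A)$. After
$i$ steps, $a$ is a maximum of $2i$ functions of the above form. So the process stops
before $2^{t-1}$ steps are completed, and then both inequalities hold.
\end{proof}

\section{Optimal ERM in Active Learning}

We first show that few strata make learning cheap. We then show that no algorithm
learns cheaply without them.

\subsection{Bounding the Excess Risk}\label{sec:erm}

For a query distribution $P_Q$ with density $p>0$ with respect to $P_X$, and an
i.i.d.\ sample $(X_i,Y_i)_{i\le M}$ from $P_QP_{Y|X}$, the weighted empirical risk is
\[
\hat R(g):=\frac1M\sum_{i=1}^M\frac{|Y_i-g(X_i)|}{p(X_i)}.
\]
The next result uses strata down to a scale $\eps'$ and a net below that scale.

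\begin{theorem}[ERM Principle for Arbitrary Labels]\label{thm:erm}
Let $0<\eps\le\eps'\le1$, $\beta\in[0,1]$ and $\delta\in(0,1/2)$. Let $\mathcal{N}$ be
a smallest $\eps$-net of $\Hc$, and put
\[
\lambda:=\lceil\log_2(2/\eps)\rceil,\qquad r_0:=\max(\beta,\eps'),\qquad
\Gamma:=\Gamma_N(\eps',\beta)+H(\eps).
\]
There are a density $p$ and a map $h\mapsto\tilde h$, both independent of $P_{Y|X}$,
with the following property. If
$M\ge C\lambda^8(\eps'/\eps)^2\,\Gamma\log(\lambda\Gamma/\delta)$, then with
probability at least $1-\delta$ all $h,h'\in\mathcal{N}$ satisfy
\begin{equation}\label{eq:erm}
R(h)-R(h')\le\hat R(\tilde h)-\hat R(\tilde h')+11\eps+\frac{\eps}{2r_0}\|h-h'\|_1.
\end{equation}
On this event, if $R^*\le\beta$, every $\hat h\in\mathcal{N}$ that minimizes
$h\mapsto\hat R(\tilde h)$ has $R(\hat h)\le R^*+27\eps$.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $J:=\lceil\log_2(r_0/\eps')\rceil\le\lambda-1$ and
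$r_j:=\max(2^{-j}r_0,\eps')$ for $j\le J$. Choose partitions $\mathcal{P}_j$ with
$N_j:=N(r_j)$ cells and total spread at most $r_j$. By minimality no cell is null.
Either $r_j\le\beta$ or $r_j=\eps'$, so
\begin{equation}\label{eq:Nr}
N_jr_j^2\le\eps'^2\,\Gamma.
\end{equation}
Put $\eta:=\eps/\lambda$. The grid $\mathbb{G}:=\eta\mathbb{Z}\cap[0,1]$ has
$\log|\mathbb{G}|\le2\lambda$. Let $h_j$ consist of the cell means of $h$ on
$\mathcal{P}_j$, rounded down to $\mathbb{G}$. Apply Lemma~\ref{lem:env} to every cell
with $t=3\lambda$, for which $t2^{1-t}\le\eta$. This gives functions $a_j\ge0$ with
\[
\|a_j\|_1\le3\lambda r_j,\qquad
\int\bigl(|h-h_j|-a_j\bigr)_+\le2\eta\quad\text{for all }h\in\Hc.
\]
Set $h_{J+1}:=h$ and $a_{J+1}:=0$. For $0\le j\le J$ let $e_j:=a_j+a_{j+1}+r_j$, so
that $\|e_j\|_1\le7\lambda r_j$. Define
\[
g_0:=h_0,\qquad g_{j+1}:=g_j+\clip(h_{j+1}-h_j;e_j),\qquad\tilde h:=g_{J+1}.
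\]
Each clipping changes the increment by at most $4\eta$ in norm. Hence
$\|h-\tilde h\|_1\le4\eps$. The query density is
\[
p:=\frac1{2N_0}\sum_{A\in\mathcal{P}_0}\frac{\mathbf{1}_A}{P_X(A)}
+\frac1{2(J+1)}\sum_{j=0}^J\frac{e_j}{\|e_j\|_1}.
\]
We write $D(g):=\hat R(g)-R(g)$, which has mean zero.

\emph{The increments.} The variable $\bigl(|Y-g_{j+1}(X)|-|Y-g_j(X)|\bigr)/p(X)$ is at
most $e_j/p\le14\lambda^2r_j$ in absolute value. As $h$ ranges over $\mathcal{N}$, there
are at most $\exp(n_j)$ pairs $(g_j,g_{j+1})$. Here $n_J:=H(\eps)$, and
$n_j:=2\lambda^2N_{j+1}$ for $j<J$, because the pair is determined by
$h_0,\dots,h_{j+1}$. From \eqref{eq:Nr}, $r_j\le2r_{j+1}$ and $r_J=\eps'$ we get
$n_jr_j^2\le8\lambda^2\eps'^2\Gamma$ for all $j\le J$. By Hoeffding's inequality and a
union bound, with probability at least $1-\delta/2$ every $h\in\mathcal{N}$ satisfies
\[
|D(\tilde h)-D(h_0)|\le\sum_{j=0}^J14\lambda^2r_j
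\sqrt{\frac{2(n_j+\log(4\lambda/\delta))}M}
\le80\lambda^4\eps'\sqrt{\frac{\Gamma\log(4\lambda/\delta)}M}\le\eps.
\]

\emph{The coarsest level.} Fix $A\in\mathcal{P}_0$ and distinct $u,u'\in\mathbb{G}$, and
put $w:=P_X(A)|u-u'|$. The variable $Z:=\mathbf{1}_A(X)(|Y-u|-|Y-u'|)/p(X)$ satisfies
$|Z|\le2N_0w$ and $\E|Z|\le w$, so $\E Z^2\le2N_0w^2$. Let $\gamma:=\eps/(2r_0)\le1/2$.
By Bernstein's inequality, the sample mean of $Z$ misses its expectation by more than
$\gamma w$ with probability at most $2\exp(-M\gamma^2/(8N_0))$. By \eqref{eq:Nr} we have
$N_0/\gamma^2\le4(\eps'/\eps)^2\Gamma$, and there are at most $\Gamma\exp(4\lambda)$
triples $(A,u,u')$. So with probability at least $1-\delta/2$ no such deviation occurs.
Summing over the cells gives
\[
|D(h_0)-D(h_0')|\le\gamma\|h_0-h_0'\|_1\le\gamma\|h-h'\|_1+\eps.
\]
Together with the previous step and $|R(h)-R(\tilde h)|\le4\eps$, this proves
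\eqref{eq:erm}.

\emph{The minimizer.} Let $h'$ minimize $R$ over $\mathcal{N}$, so that
$R(h')\le R^*+\eps\le2r_0$. Put $\Delta:=R(\hat h)-R(h')\ge0$. The triangle inequality
gives $\|\hat h-h'\|_1\le R(\hat h)+R(h')\le\Delta+4r_0$. Then \eqref{eq:erm} yields
$\Delta\le13\eps+\Delta/2$, and thus $\Delta\le26\eps$.
\end{proof}

\begin{remark}
The proof is a chaining argument with truncated increments. For a cluster $A$ with
center $z$, the function $d(\cdot,z)+\int d(x,z)\,dP_A(x)$ dominates every $|f-f_A|$.
With this envelope, $p$ is a multiscale form of the sensitivity sampling used for
clustering~\cite{LS,Axiotis}. Lemma~\ref{lem:env} removes the need for centers.
\end{remark}

\subsection{Stratifying an Arbitrary Marginal}\label{sec:strata}

For $\tau\in(0,1]$, let $k(\tau)$ be the largest number of \emph{bumps}
$b_1,\dots,b_k\in\Hc$ such that the sets $\{b_l>0\}$ are pairwise disjoint and
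$\|b_l\|_1\ge\tau$ for all $l$. We have $1\le k(\tau)\le1/\tau$. Any sum of distinct
bumps equals their maximum and so belongs to $\Hc$.

\begin{theorem}[Strata or Bumps]\label{thm:strata}
Let $L\ge1$ be an integer and let $2^{-L}\le\tau\le1$. Then $\X$ has a Borel partition
into at most $2L\,k(\tau)$ cells, each of spread at most $50L^3\tau$.
\end{theorem}
\begin{proof}
We show that every Borel set $U$ contains at most $k(\tau)$ disjoint cells of spread at
most $50L^3\tau$ that together carry at least half of its mass. Applying this $L$
times, each time to what is left, we arrive at a remainder of mass at most $\tau$. The
remainder is the last cell.

Start with the single cell $U$ and go through the scales
$\rho=2^{-1},2^{-2},\dots,2^{-L}$ in this order. At scale $\rho$, repeat the following
\emph{split} as long as possible. Find a cell $A$ and Borel sets $B,B'\subseteq A$ with
\begin{equation}\label{eq:split}
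d(B,B')\ge\rho,\qquad P_X(B')\ge P_X(B)\ge\frac{2\tau}\rho,\qquad
P_X\bigl(A\setminus(B\cup B')\bigr)\le\frac{P_X(B)}{2L}.
\end{equation}
Replace $A$ by the cells $B$ and $B'$, and discard the rest of $A$. New cells have mass
at least $\tau$, so the process ends.

\emph{At most half of the mass is discarded.} In every split,
$2^{-L}\le P_X(B)\le P_X(A)/2$. A point therefore lies in the lighter part $B$ of at
most $L$ splits. So the masses $P_X(B)$ sum to at most $LP_X(U)$, and the discarded
mass is at most $P_X(U)/2$.

\emph{There are at most $k(\tau)$ final cells.} This is clear if no split occurs.
Otherwise let $\rho_A$ be the scale at which the final cell $A$ was created. Two final
cells $A\ne A'$ were separated by a split that came no later than the creation of
either. Since the scales decrease, $d(A,A')\ge\max(\rho_A,\rho_{A'})$. Hence the
functions $(\rho_A/2-d(\cdot,A))_+\in\Hc$ are positive on disjoint sets. Each has
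integral at least $\rho_AP_X(A)/2\ge\tau$.

\emph{The final cells have small spread.} Let $A$ be a cell at the end of scale $\rho$,
and put $n:=2L^2$. We claim that $A$ has no two subsets $S,S'$ of mass at least
$2\tau/\rho$ with $d(S,S')>2n\rho$. Suppose it has. Let
$S_i:=\{x\in A:d(x,S)\le i\rho\}$ and define $S_i'$ likewise. The sets $S_n$ and $S_n'$
are disjoint, so we may assume $P_X(S_n)\le P_X(A)/2$. Since
$(1+\frac1{2L})^n\ge2^L$ and $P_X(S_0)>2^{-L}$, some $i<n$ has
$P_X(S_{i+1})\le(1+\frac1{2L})P_X(S_i)$. Then $B=S_i$ and $B'=A\setminus S_{i+1}$
satisfy \eqref{eq:split}, a contradiction.

The claim passes to subsets, so a final cell $A$ satisfies it at every scale. Let
$f\in\FK$ and let $\mu$ be a median of $f$ under $P_A$. The set
$A\cap\{f\ge\mu+5L^2\rho\}$ is at distance more than $2n\rho$ from $A\cap\{f\le\mu\}$,
which is at least as heavy. Its mass is therefore less than $2\tau/\rho$. The same
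holds for the lower tail. Integrating the tails over dyadic intervals gives
\[
\int_A|f-\mu|\le5L^22^{-L}+\sum_\rho5L^2\rho\cdot\frac{4\tau}\rho\le25L^3\tau.
\]
Replacing $\mu$ by $f_A$ at most doubles the left side.
\end{proof}

\begin{remark}
Region growing is taken from Leighton and Rao~\cite{LR}. Charging the lighter side is
standard for expander decompositions~\cite{KVV}. The alternative between few
concentrated pieces and many disjointly supported functions resembles higher-order
Cheeger inequalities~\cite{LOT} and Gromov's separation distance~\cite{Gromov}. Here
the bumps may trade height against mass freely, which is why the scales must be
processed from large to small.
\end{remark}

From now on we write $k_j:=k(2^{-j})$ and $s_j:=2^{-j}k_j$. Then $s_0=1$ and
$s_{j-1}/2\le s_j\le1$.

\begin{lemma}\label{lem:transfer}
Let $\eps>0$, $\beta\in[0,1]$ and $m\ge1$, and let $L\ge1$ be an integer with
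$2^{-L}\le\eps/m$. Suppose that
\begin{equation}\label{eq:B}
k_j\Bigl(1+\frac{\min(s_j,\beta)^2}{\eps^2}\Bigr)\le2^{14}m
\qquad\text{for all }0\le j\le L\text{ with }s_j\ge16\eps.
\end{equation}
Then $\Gamma_N(\eps',\beta)\le2^{15}Lm$ for $\eps':=\min(1,2^{21}L^4\eps)$.
\end{lemma}
\begin{proof}
Since $\Gamma_N(1,\beta)\le2$, we may assume $\eps'<1$. Put $T:=100L^4$.
\autoref{thm:strata} gives $N(Ts_j)\le2Lk_j$. By \eqref{eq:B}, either $s_L<16\eps$ or
$k_L\le2^{14}m$. In both cases $s_L\le2^{14}\eps$, so $Ts_L\le\eps'$.

Given $r\in[\eps',1]$, let $j$ be the least index with $Ts_j\le r$. Then $j\ge1$ and
$s_j\ge s_{j-1}/2>r/(2T)\ge16\eps$. It follows that $N(r)\le2Lk_j$ and
$\min(r,\beta)/\eps'\le2T\min(s_j,\beta)/\eps'\le\min(s_j,\beta)/\eps$. Now apply
\eqref{eq:B} to this $j$.
\end{proof}

\subsection{Determining the Label Complexity}\label{sec:main}

We can now prove the main result.

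\begin{theorem}[Label Complexity for Every Marginal]\label{thm:main}
There is a universal constant $C$ such that the following holds for every
$(\X,d,P_X)$, every $\eps\in(0,1/2]$, $\beta\in[0,1]$ and $m\ge1$, with
$L:=\lceil\log_2(m/\eps)\rceil$.
\begin{enumerate}[(i)]
\item \emph{Strata.} If $\Lambda(\eps,\beta)\le m$, then
$\Gamma_N(CL^4\eps,\beta)\le CLm$. If $\Gamma_N(\eps,\beta)\le m$, then
$\Liid(C\eps,\beta)\le CL^{10}m$.
\item \emph{Entropy.} Let $\beta\ge\eps$. If $\Lambda(\eps,\beta)\le m$, then
$\Gamma_H(6\eps,\beta)\le CL^{10}m$. If $\Gamma_H(\eps,\beta)\le m$, then
$\Liid(C\eps,\beta)\le CL^{18}m$.
\item \emph{Adaptivity.} Let $\beta\ge\eps$. If $\Lambda(\eps,\beta)\le m$, then
$\Liid(C\eps,\beta)\le CL^{18}m$.
\end{enumerate}
\end{theorem}
\begin{proof}
All claims are trivial for $\eps>1/8$, so let $\eps\le1/8$. Let $\eps'$ be as in
Lemma~\ref{lem:transfer}. Then $6\eps\le\eps'\le CL^4\eps$.

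\emph{Step 1: $\Lambda(\eps,\beta)\le m$ implies \eqref{eq:B}.} We use Assouad's
hypercube method. Fix $j$ with $s:=s_j\ge16\eps$. Take $k:=k_j$ bumps, scaled to have
integral exactly $s/k$. Choose $\alpha,\theta\in(0,1]$ with $\alpha\theta s\ge16\eps$.
For $\sigma$ uniform on $\{0,1\}^k$ let $h_\sigma:=\alpha\sum_l\sigma_lb_l\in\Hc$. Where
$b_l(x)>0$, the label is $\alpha\sigma_lb_l(x)$ with probability $(1+\theta)/2$ and
$\alpha(1-\sigma_l)b_l(x)$ otherwise. Elsewhere it is $0$. The triangle inequality,
applied at each $x$, gives
\[
R(g)-R(h_\sigma)\ge\theta\|g-h_\sigma\|_1\quad\text{for every }g,
\qquad\text{so}\qquad R^*=R(h_\sigma)=\frac{\alpha s(1-\theta)}2.
\]
Assume $R^*\le\beta$, and let $h_{\hat\sigma}$ be nearest to the learner's output. When
the learner succeeds, $\|h_{\hat\sigma}-h_\sigma\|_1\le2\eps/\theta$, so $\hat\sigma$
and $\sigma$ differ in at most $k/8$ places. The probabilities
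$\pi_l:=\mathbb{P}(\hat\sigma_l\ne\sigma_l)$ therefore average to at most $3/8$. The
bits $\sigma_l$ are independent, so the inequalities of Fano, Pinsker and Jensen bound
the mutual information by
\[
I(\sigma;\hat\sigma)\ge\sum_lI(\sigma_l;\hat\sigma_l)
\ge2\sum_l\bigl(\tfrac12-\pi_l\bigr)^2\ge\frac k{32}.
\]
On the other hand, given the learner's random seed and the earlier labels, the next
label is a function of one bit. For every $\sigma$, this bit has Kullback--Leibler
divergence at most $\theta^2$ from a fair bit. The chain rule gives
$I(\sigma;\hat\sigma)\le m\theta^2$. Hence
\begin{equation}\label{eq:assouad}
k\le32m\theta^2.
\end{equation}
The choice $\alpha=\theta=1$ has $R^*=0$ and gives $k\le32m$. Put $u:=\min(s,\beta)$. If
$u\ge16\eps$, the choice $\alpha=u/s$, $\theta=16\eps/u$ has $R^*\le\beta$ and gives
$ku^2/\eps^2\le2^{13}m$. If $u<16\eps$, the same bound follows from $k\le32m$. This
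proves \eqref{eq:B}.

\emph{Step 2: $\Gamma_H(\eps,\beta)\le m$ implies \eqref{eq:B}.} Take the functions
$h_\sigma$ with $\alpha=1$. Two of them in a common ball of radius $s/16$ differ in at
most $k/8$ places. By Hoeffding's inequality such a ball contains at most
$2^k\exp(-k/4)$ of them. Thus $k\le4H(s/16)$, and the choice $r=s/16$ in $\Gamma_H$
gives \eqref{eq:B}.

\emph{Step 3: if $\beta\ge\eps$ and $\Lambda(\eps,\beta)\le m$, then
$H(6\eps)\le CLm$.} Let $\mathcal{M}\subseteq\Hc$ be a maximal set with pairwise
distances above $6\eps$. It is a $6\eps$-net. For $h\in\mathcal{M}$, let the label at
$x$ be $h(x)$ rounded down to a multiple of $\eps$. Then $R^*\le\eps$, and a successful
output is within $3\eps$ of $h$. So each output succeeds for at most one $h$. For a
fixed seed the learner has at most $(2/\eps)^m$ outputs. Averaging over $h$ and the
seed gives $\frac34|\mathcal{M}|\le(2/\eps)^m$.

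\emph{Step 4: conclusion.} We always apply \autoref{thm:erm} with $\delta=1/4$.

The first claim of (i) follows from Step~1 and Lemma~\ref{lem:transfer}. For the
second, Lemma~\ref{lem:entropy} gives $H(4\eps)\le CLm$. Apply \autoref{thm:erm} with
both scales equal to $4\eps$.

For (iii), Steps~1 and~3 and Lemma~\ref{lem:transfer} give
\begin{equation}\label{eq:both}
\Gamma_N(\eps',\beta)+H(6\eps)\le CLm.
\end{equation}
Apply \autoref{thm:erm} with the scales $6\eps$ and $\eps'$. The second claim of (ii)
follows in the same way from Step~2 and $H(\eps)\le m$, with the scales $\eps$ and
$\eps'$.

For the first claim of (ii), let $r\in[6\eps,1]$ and use \eqref{eq:both}. If
$r\le4\eps'$, the corresponding term of $\Gamma_H(6\eps,\beta)$ is at most
$H(6\eps)(1+(\eps'/\eps)^2)\le CL^9m$. If $r>4\eps'$, Lemma~\ref{lem:entropy} bounds it
by
\[
2L\,N(r/4)\Bigl(\frac{\eps'}\eps\Bigr)^2
\Bigl(1+\frac{\min(r/4,\beta)^2}{\eps'^2}\Bigr)
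\le CL^9\,\Gamma_N(\eps',\beta)\le CL^{10}m.\qedhere
\]
\end{proof}

\subsection{Mapping Learning Settings to Label Complexities}\label{sec:settings}

We first compare our measure with the usual one. Let $N_K(r)$ be the least number of
atoms of a probability measure $\nu$ with $d_{\FK}(P_X,\nu)\le r$. Equivalently, it is
the least size of a set $S\subseteq\X$ whose $k$-median cost $\int d(x,S)\,dP_X(x)$ is
at most $r$.

We say that $\X$ has \emph{distortion at most $\kappa\ge1$} if some random function
$F\in\FK$ satisfies $\E|F(x)-F(x')|\ge d(x,x')/\kappa$ for all $x,x'$. A random
projection shows that subsets of $\mathbb{R}^n$ of diameter at most one have distortion
at most $C\sqrt n$. Bourgain's embedding~\cite{Bourgain,LLR}, in which $F$ is the
distance to a random subset, shows that every finite metric space with $|\X|\ge2$ has
distortion at most $C\log|\X|$.

\begin{theorem}[Kantorovich Quantization]\label{thm:kant}
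If $\X$ has distortion at most $\kappa$, then $N(2r)\le N_K(r)$ and
$N_K(2\kappa r)\le N(r)$ for all $r>0$. Hence \autoref{thm:main}(i) holds with $N_K$ in
place of $N$ and $CL^4\kappa\eps$ in place of $CL^4\eps$. If moreover the upper
quantization dimension~\cite{GL} $q:=\limsup_{r\to0}\log N_K(r)/\log(1/r)$ is finite,
then
\[
\limsup_{\eps\to0}\frac{\log\Lambda(\eps,\beta)}{\log(1/\eps)}=
\begin{cases}q&\text{if }\beta=0,\\ \max(2,q)&\text{if }\beta>0.\end{cases}
\]
\end{theorem}
\begin{proof}
The Voronoi cell $A$ of a point $z\in S$ satisfies
$\int_A|f-f_A|\le2\int_A|f-f(z)|\le2\int_Ad(\cdot,z)$. This gives the first inequality.
Conversely, for independent $x,z\sim P_A$ we have
\[
\E\,d(x,z)\le\kappa\,\E|F(x)-F(z)|\le2\kappa\,\omega(A)/P_X(A).
\]
So some $z$ has $\int_Ad(\cdot,z)\le2\kappa\omega(A)$, which gives the second. It follows
that $\Gamma_N(2\eps,\beta)\le\Gamma_{N_K}(\eps,\beta)$ and
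$\Gamma_{N_K}(2\kappa\eps,\beta)\le\Gamma_N(\eps,\beta)$, and this transfers
\autoref{thm:main}(i).

For the exponent, note that $\Gamma_{N_K}(\eps,0)=N_K(\eps)$. For $\beta>0$,
\[
\max\bigl(N_K(\eps),\beta^2\eps^{-2}\bigr)\le\Gamma_{N_K}(\eps,\beta)
\le\eps^{-\max(2,q)-o(1)}.
\]
The upper bound of \autoref{thm:main}(i) shows that $\Lambda$ grows at most
polynomially in $1/\eps$. So $L=O(\log(1/\eps))$ in both directions, and the powers of
$L$ do not affect the exponent.
\end{proof}

On a finite pool, then, the $k$-median cost determines the label complexity up to
logarithmic factors, whatever the metric. For continuous marginals the factor
$\sqrt n$ cannot be avoided, and it can be worth exponentially many labels. We show
this in Appendix~\ref{app}. \autoref{tab} collects these cases.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
\hline
Marginal & Condition & Label complexity\\
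\hline
arbitrary & none & $\Gamma_N(\eps,\beta)$\\
arbitrary & $\beta\ge\eps$ & $\Gamma_H(\eps,\beta)$\\
finite pool, any metric & none & $\Gamma_{N_K}(\eps,\beta)$\\
\hline
$N_K(r)\asymp r^{-q}$, $\kappa=O(1)$ & $q\ge2$ & $\eps^{-q}$\\
 & $q<2$ & $\eps^{-q}+\beta^{2-q}\eps^{-2}$\\
\hline
uniform on a sphere of diameter $1$ in $\mathbb{R}^n$ & $\eps\ge C/\sqrt n$
 & $1+\beta^2\eps^{-2}$\\
\hline
\end{tabular}
\caption{Label complexity of $\Hc$ under the $\ell_1$-loss, up to logarithmic factors
in the number of labels and in $\eps$. In the second row $\eps$ changes by a constant
factor only. In the third row the logarithms include that of the pool size. Every row
is attained by i.i.d.\ queries.}
\label{tab}
\end{table}

We next consider the networks of~\cite[Theorem~4]{MSI}. Let $\Hc_{\mathrm{NN}}$ be the
set of real-valued ReLU networks, of any width and depth, for which the product of the
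spectral norms of the weight matrices is at most one.

\begin{theorem}[Neural Networks]\label{thm:nn}
Let $\X\subset\mathbb{R}^n$ be compact. Measure the excess risk relative to
$\Hc_{\mathrm{NN}}$, and require learners to return an element of $\Hc_{\mathrm{NN}}$.
\begin{enumerate}[(a)]
\item For the $\ell_1$-loss, \autoref{thm:main} holds with
$d(x,x')=\min(\|x-x'\|_2,1)$.
\item For the hinge loss with arbitrary labels in $\{-1,1\}$, \autoref{thm:main}(i)
holds with $d(x,x')=\min(\|x-x'\|_2/2,1)$, with $\beta=1$, and with $L^{10}$ in place of
$L^4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every element of $\Hc_{\mathrm{NN}}$ is 1-Lipschitz. Goujon~\cite{Goujon} proved that
ReLU networks whose weight matrices have spectral norm at most one are dense among the
1-Lipschitz maps, uniformly on compact sets. Clipping a prediction to the range of the
labels increases neither loss. So we can pass between $\Hc_{\mathrm{NN}}$ and $\Hc$ at
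an arbitrarily small cost in risk, which proves (a).

For a score $g\in[-1,1]$ the hinge loss equals $|y-g|$. The map $t\mapsto(t+1)/2$ turns
it into twice the $\ell_1$-loss on $\Hc$, with labels in $\{0,1\}$. The upper bound in
(b) is therefore a case of \autoref{thm:main}. The lower bound is
\autoref{thm:binary}.
\end{proof}

\section{Conclusion and Outlook}

For Lipschitz hypotheses, the label complexity is the functional \eqref{eq:intro} of
the marginal distribution, up to logarithmic factors. Stratified importance sampling
followed by ERM attains it. The Kantorovich metric is the right tool for measuring
representativeness, but it should compare strata with their subpopulations. Making
$P_Q$ close to $P_X$ is not the right aim: the choice $P_Q=P_X$ can lose a power of
$1/\eps$, as Appendix~\ref{app} shows.

Our results concern the worst case over labels of a given noise level. They do not
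exclude gains from informativeness for smaller classes or for benign labels. They also
assume that $P_X$ is known, as it is for a pool, and they make no claim about running
time.

Several questions remain. We have not optimized the powers of $L$. For $\beta<\eps$ we
lose a logarithmic factor in the accuracy, and we do not know whether
\autoref{thm:main}(iii) extends to noiseless labels. For the hinge loss, our lower
bound covers neither small noise levels nor learners that leave the class.

\appendix
\section{Further Learning Settings}\label{app}

We begin with the lower bound for classification. The labels in Step~1 of the proof of
\autoref{thm:main} are not binary. With binary labels, a learner might make up for the
bumps it has missed by large predictions on the bumps it has learned. We prevent this
by centering the labels on a coarser stratification.

\begin{theorem}[Binary Labels]\label{thm:binary}
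Let $\eps\in(0,1/2]$, $m\ge1$ and $L:=\lceil\log_2(m/\eps)\rceil$. Suppose that an
active learner uses at most $m$ labels, returns $\hat h\in\Hc$, and achieves
$R(\hat h)\le R^*+\eps$ with probability at least $3/4$ whenever the labels lie in
$\{0,1\}$. Then $\Gamma_N(CL^{10}\eps,1)\le CLm$.
\end{theorem}
\begin{proof}
Put $V_j:=s_j\min(1,\sqrt{k_j/m})$ and $V:=\max_{0\le j\le L}V_j$. It suffices to prove
$V\le\eps_1:=CL^6\eps$. Indeed, $s_j\ge16\eps_1$ then forces $k_j\le m$ and
$k_js_j^2\le m\eps_1^2$. So \eqref{eq:B} holds for $\eps_1$ and $\beta=1$, and
Lemma~\ref{lem:transfer} applies.

Let $j$ attain $V$, and write $k:=k_j$ and $s:=s_j$. We have $m^{-1/2}\le C\eps$. This
is trivial if $\eps>1/16$. Otherwise it is \eqref{eq:assouad} for the single bump
$b\equiv1$ with $\alpha=1$ and $\theta=16\eps$, where the labels are binary. Hence
$V\le C\sqrt k\,\eps$, and we may assume $k>C_0L^{12}$ for a large universal constant
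$C_0$.

\emph{A coarser partition.} Let $t$ be the least integer with $2^{t/2}\ge3200L$. Then
$t<j$, because $k\le2^j$. Put $i:=j-t$. Since $k_i\le k$, we have
$1\ge V_i/V_j\ge2^t(k_i/k)^2$, so $k_i\le2^{-t/2}k$. \autoref{thm:strata} with
$\tau=2^{-i}$ gives a partition into at most $k/1600$ cells with total spread at most
$CL^5s$. We merge null cells into other cells and write $\bar f$ for the function of
cell means of $f$. Lemma~\ref{lem:env}, applied to every cell with a parameter of order
$L$, gives $a\ge0$ with
\[
\|a\|_1\le Ts,\qquad\int\bigl(|h-\bar h|-a\bigr)_+\le\frac s{1000}
\quad\text{for all }h\in\Hc.
\]
Here $T=C_1L^6\ge1$, and $C_1$ does not depend on $C_0$. We may thus assume
$k\ge(8000T)^2$.

\emph{The labels.} Take $k$ bumps of integral $s/k$ and put $S_l:=\{b_l>0\}$. At most
$k/4$ indices have $P_A(S_l)>1/400$ for some cell $A$. At most $k/4$ indices have
$\int_{S_l}a>4Ts/k$. Let $\mathcal{I}$ be the set of the other indices, so that
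$|\mathcal{I}|\ge k/2$. For $\sigma$ uniform on $\{-1,1\}^{\mathcal{I}}$ define
\[
\psi:=\sum_{l\in\mathcal{I}}\sigma_l\mathbf{1}_{S_l},\qquad
\theta:=\frac{\min(1,\sqrt{k/m})}{8000T},\qquad
\mathbb{P}(Y=1\mid X=x):=\frac12+\frac\theta4\bigl(\psi(x)-\bar\psi(x)\bigr).
\]
Every $h\in\Hc$ then has $R(h)=\frac12-\frac\theta2G(h)$, where
$G(h):=\int(\psi-\bar\psi)h=\int\psi(h-\bar h)$.

\emph{A good hypothesis.} The function
$h_\sigma:=\frac12(1+\sum_{l\in\mathcal{I}}\sigma_lb_l)$ belongs to $\Hc$. With
$s':=|\mathcal{I}|s/k\ge s/2$ it satisfies
\[
2G(h_\sigma)\ge s'-\int|\bar\psi|\sum_{l\in\mathcal{I}}b_l.
\]
On a cell $A$ we have $\E\bar\psi^2=\sum_{l\in\mathcal{I}}P_A(S_l)^2\le1/400$. So the
last integral has mean at most $s'/20$. By Markov's inequality,
$G(h_\sigma)\ge s'/4\ge s/8$ with probability at least $9/10$.

\emph{The learner's output.} Let $u_l$ be the integral over $S_l$ of
$\clip(h-\bar h;a)$ for $h=\hat h$, and put $Z:=\sum_{l\in\mathcal{I}}\sigma_lu_l$. Then
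$|u_l|\le4Ts/k$ and $G(\hat h)\le Z+s/1000$. As in Step~1 of the proof of
\autoref{thm:main}, $I(\sigma;u)\le m\theta^2$. For any fixed vector $u$ with these
bounds, $\E\exp(\xi|Z|)\le2\exp(8\xi^2T^2s^2/k)$ for all $\xi>0$. The Donsker--Varadhan
inequality, used as in~\cite{RZ} and optimized over $\xi$, gives
\[
\E|Z|\le4Ts\sqrt{\frac{2(m\theta^2+\log2)}k}\le\frac s{1000}.
\]
Hence $G(\hat h)\le s/100+s/1000$ with probability at least $9/10$.

With positive probability both events occur and the learner succeeds. Then
$\eps\ge R(\hat h)-R(h_\sigma)\ge\theta s/20=V/(160000T)$, as required.
\end{proof}

Next we show that Kantorovich quantization, stratification and entropy differ in high
dimension.

\begin{theorem}[The Sphere]\label{thm:sphere}
Let $P_X$ be uniform on the Euclidean sphere of radius $1/2$ in $\mathbb{R}^n$, with $n$
large. Then $N(1/\sqrt n)=1$, whereas $N_K(1/8)$ and $N(c/\sqrt n)$ are at least
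$\exp(cn)$. For every fixed $t>0$, the entropy $H(t/\sqrt n)$ is bounded by a polynomial
in $n$.
\end{theorem}
\begin{proof}
Spherical harmonics of degree $j$ have Laplace eigenvalue $4j(j+n-2)$. So the part of
$f\in\FK$ of degree at least $j$ has squared $L_2$-norm at most $1/(4j(j+n-2))$. The
case $j=1$ gives $\omega(\X)\le1/\sqrt n$. For $j=\lceil4/t^2\rceil+2$, every $h\in\Hc$
lies within $t/(4\sqrt n)$ of the $L_2$ unit ball of a space of dimension at most
$(n+1)^j$. Covering this ball bounds the entropy; see~\cite{BK} for estimates of this
kind.

A ball of radius $1/4$ around a point of the sphere has exponentially small mass. Unless
there are exponentially many centers, more than half of the mass is therefore at
distance above $1/4$ from all of them. This bounds $N_K(1/8)$. Finally,
$N(c/\sqrt n)\ge N_K(1/8)$ by \autoref{thm:kant}.
\end{proof}

By \autoref{thm:main}(i), any fixed accuracy on the sphere is reached with a number of
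labels that stays bounded as $n\to\infty$. In contrast, a query set within Kantorovich
distance $1/8$ of $P_X$ needs exponentially many points. By \autoref{thm:main}(ii),
polynomially many labels suffice for accuracy $t/\sqrt n$, for every fixed $t$. Since
$N(c/\sqrt n)$ is exponential, the factor $L^4$ in \autoref{thm:main}(i) cannot be
replaced by a constant.

Finally, the choice of $P_Q$ matters even though adaptivity does not.

\begin{theorem}[Passive Sampling]
Let $\X=\{1,2,\dots\}$ carry the discrete metric, and let $P_X(\{i\})$ be proportional
to $i^{-3/2}$. Then $\Liid(\eps,1)\le\eps^{-2-o(1)}$ as $\eps\to0$. A learner that
queries i.i.d.\ from $P_X$ needs at least $c\eps^{-3}$ labels for small $\eps$, even if
$\beta=0$.
\end{theorem}
\begin{proof}
Taking the first atoms as singleton cells and the rest as one cell gives
$N(r)\le Cr^{-2}$. So the first claim follows from \autoref{thm:main}(i).

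For the second, give each atom a fixed label, chosen as an independent fair bit. Then
$R^*=0$, and we may assume $0\le\hat h\le1$. With $M\ge1$ queries, the atoms of mass at
most $1/(100M)$ have total mass $w\ge cM^{-1/3}$. Each of them is missed with
probability at least $0.99$. The risk incurred on these atoms lies in $[0,w]$ and has
mean at least $0.49w$. It therefore exceeds $w/10$ with probability greater than $1/4$.
Hence $\eps\ge w/10$.
\end{proof}

\end{document}
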